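# The Optimal Length of Adaptive Robust Confidence Intervals for General Location Families

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luo and Gao found the optimal length of a confidence interval for a Gaussian mean under Huber contamination of unknown proportion. We extend their theorem, with matching bounds, to all piecewise monotone densities with power-type behavior at their turning points. This class contains every bounded unimodal density. The optimal length is given by one explicit integral, and a single interval attains it at all contamination proportions, with no logarithmic loss. Finitely many values of the tolerated contamination level are excluded, and none when the density is continuous at its turning points. At an excluded value the formula holds up to a logarithmic factor in the sample size, and this factor can be necessary. The formula shows that tail weight does not determine the cost of adaptation: smooth unimodal densities with Cauchy-size tails realize every rate $(\epsilon+1/n)^s$ with $0<s<1$.

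## 1 Introduction

Let $P_\theta$ have density $f(\cdot-\theta)$ with $f$ known, and suppose that
$$X_1,\dots,X_n\overset{iid}{\sim}(1-\epsilon)P_\theta+\epsilon Q, \tag{1}$$
where $Q$ is arbitrary (Huber, 1964). The statistician knows only that $\epsilon\le\eta$. A confidence interval for $\theta$ must therefore be valid at contamination level $\eta$, and one would like it to be short when $\epsilon$ is small. For $P_\theta=N(\theta,1)$, Luo and Gao (2026) proved that the best possible length has order
$$\frac1{\sqrt{\log n}}+\frac1{\sqrt{\log(1/\epsilon)}}. \tag{2}$$

For other symmetric densities they gave an upper bound in terms of ratios of tail probabilities and a lower bound in terms of ratios of densities. They obtained the optimal rate for four families, in which lighter tails give shorter intervals. In general, however, the two bounds do not agree. For a smooth, symmetric, unimodal density in Section 3.3, at $\epsilon=0$ their lower bound is $O(n^{-2})$ and their upper bound is at least $1$. The true rate is $n^{-1/2}$.

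Our main result replaces (2) by a formula that is sharp without symmetry, continuity or tail conditions. For $X\sim f$, let
$$Z_r=\left(1-\frac{f(X+r)}{(1-\eta)f(X)}\right)_+.$$
We show that the optimal length at confidence level $1-\alpha$ has order
$$\sup\left\{|r|:\ \mathbb E\,\frac{Z_r^2}{n^{-1}\log(1/\alpha)+\epsilon Z_r}\le1\right\}, \tag{3}$$
with constants free of $n$, $\epsilon$ and $\alpha$. The result covers every bounded unimodal density, apart from at most one value of $\eta$ when $f$ jumps at its mode. It also covers multimodal and unbounded densities, such as finite Gaussian mixtures and all gamma, beta and Weibull laws.

The quantity (3) is the separation needed to test two given locations against each other. An interval must reject all distant locations at once, for every $\epsilon$. In the Gaussian case monotonicity of the likelihood ratio reduces this task to quantiles. In general it does not, and a direct union bound costs a factor $\log n$ in the sample size. We avoid this cost by proving that the expectation in (3) grows at least polynomially in $|r|$ near zero, so that testing errors are summable over scales. At the exceptional value of $\eta$, we show that the logarithmic cost can be real.

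### 1.1 Related Work

*Adaptive Robust Confidence Sets.* The problem, and its reduction to tests between two contamination levels, are due to Luo and Gao (2026). Diakonikolas et al. (2026) extended (2) to Gaussian vectors and found its sharp dependence on $\alpha$. Our formula recovers their one-dimensional rate; the new content concerns other densities. Related problems have been solved for binomial data (Cho et al., 2025), regression with contaminated noise (Xie et al., 2025), Efron's two-groups model (Wang et al., 2026) and missing data (Ma et al., 2026). We know of no earlier matching bounds under (1) for general unimodal densities.

*Moduli and Location Estimation.* Two-point moduli go back to Le Cam (1973) and Donoho and Liu (1991). Cai and Low (2004) used a modulus between two classes for adaptive intervals in Gaussian models. For point estimation without contamination, Compton and Valiant (2025) attained the Hellinger modulus for every unimodal density with a logarithmic loss in sample size. Theorem 4 borrows their use of sample points as candidates. Power-type singularities are classical in location estimation (Ibragimov and Has'minskii, 1981).

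*Robust Testing.* Our tests are smooth relatives of the clipped likelihood ratio test of Huber (1965); see Vallinayagam et al. (2026) on the sample complexity of robust binary testing. Our pilot estimator is a tournament in the manner of Le Cam (1973) and Birgé (1983). Building a confidence set around an estimator from an independent subsample follows Robins and van der Vaart (2006).

### 1.2 Paper Organization

Section 2 defines the optimal length and the formula (3). Section 3 states the main theorems and gives examples. Section 4 develops the tests and constructs the interval. Section 5 treats densities outside the main class. The appendices contain the proofs.

### 1.3 Notation

Throughout, $\eta\in(0,1/2)$ is fixed, $\alpha\in(0,1/4]$, $n\ge2$, and
$$a=1-\eta,\qquad u_n=\frac{\log(1/\alpha)}{n}.$$
Unless stated otherwise, positive constants $c,C$, and those implicit in $\asymp$ and $\lesssim$, depend only on $f$ and $\eta$. We write $F$ for the distribution function of $f$, $|I|$ for the length of an interval, and $\mathsf{TV}$ for total variation distance.

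## 2 Problem Setting

Let $\mathcal P(\epsilon,\theta)=\{P:P\ge(1-\epsilon)P_\theta\}$ be the set of laws of the form (1). An *adaptive robust confidence interval* (ARCI) is an interval that contains $\theta$ with probability at least $1-\alpha$, for every $\theta$ and every $P\in\mathcal P(\eta,\theta)$. Following Luo and Gao (2026), whose $\epsilon_{\max}$ is our $\eta$, the optimal length at $\epsilon\in[0,\eta]$ is
$$r_\alpha(\epsilon)=\inf\Big\{r\ge0:\ \inf_{\text{ARCI }\widehat{\rm CI}}\ \sup_\theta\sup_{P\in\mathcal P(\epsilon,\theta)}P^{\otimes n}\big(|\widehat{\rm CI}|\ge r\big)\le\alpha\Big\}.$$

Contamination can add mass anywhere, so the evidence against a location is a shortage of observations. We measure the relative shortage by
$$Z_r(x)=\Big(1-\frac{f(x+r)}{af(x)}\Big)_+,$$
with $Z_r(x)=0$ where $f(x)=0$. Call $x$ *active at $r$* if $Z_r(x)>0$. For $\epsilon\ge0$ and $u>0$, define
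$$\varphi_{\epsilon,u}(z)=\frac{z^2}{u+\epsilon z},\qquad \Psi_{\epsilon,u}(r)=\int\varphi_{\epsilon,u}(Z_r)f,\qquad \rho(\epsilon,u)=\sup\{|r|:\Psi_{\epsilon,u}(r)\le1\}.$$
Thus (3) is $\rho(\epsilon,u_n)$. The function $\rho$ is nondecreasing in both arguments, and $\Psi_{c\epsilon,cu}=\Psi_{\epsilon,u}/c$.

Put $D(r)=\int Z_rf=\int(f(x)-f(x+r)/a)_+\,dx$. Since $z^2\le(\epsilon+u)\varphi_{\epsilon,u}(z)\le z$ on $[0,1]$,
$$D(r)^2\le\int Z_r^2f\le(\epsilon+u)\Psi_{\epsilon,u}(r)\le D(r)\le\mathsf{TV}(P_0,P_r). \tag{4}$$
The function $D$ is continuous, $D(0)=0$, and $D(r)\to1$ as $|r|\to\infty$. Hence $\rho(\epsilon,u)>0$ always, and $\rho(\epsilon,u)\le C$ when $\epsilon+u\le3/4$.

The set $N=\{r:D(r)=0\}$ is compact and consists of those $r$ for which $P_0\in\mathcal P(\eta,r)$. Under $P_0$, any ARCI contains both $\min N$ and $\max N$ with probability at least $1-2\alpha>\alpha$. Therefore
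$$r_\alpha(\epsilon)\ge d_*:=\max N-\min N. \tag{5}$$

The main theorems use the following condition.

**Condition M.** There is a finite set $B$ such that $f$ is monotone on each component of $\mathbb R\setminus B$. On each side of each $b\in B$, either $f$ vanishes identically near $b$, or $f(b\pm y)/y^p$ has a finite positive limit as $y\downarrow0$, for some $p>-1$. The exponent may depend on $b$ and on the side.

We call $\eta$ *exceptional* if, at some $b\in B$, the limits $f(b-)$ and $f(b+)$ are finite and positive and their ratio is $a$ or $1/a$.

Condition M does not restrict the tails, or the jumps and zeros inside a monotone piece. Every bounded unimodal density satisfies it with $B$ consisting of a mode. Such a density has at most one exceptional $\eta$, and has none if it is continuous at the mode.

## 3 Adaptation Cost for Piecewise Monotone Densities

### 3.1 A Lower Bound

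**Theorem 1.** *Suppose that Condition M holds and $\eta$ is not exceptional. If $n\ge4\log(1/\alpha)$, then*
$$r_\alpha(\epsilon)\ge c\,\rho(\epsilon,u_n)\qquad\text{for all }\epsilon\in[0,\eta].$$

### 3.2 A Matching Adaptive Interval

**Theorem 2.** *Suppose that Condition M holds and $\eta$ is not exceptional. If $n\ge C\log(1/\alpha)$, then the interval $\widehat{\rm CI}$ of Section 4.3, which does not use $\epsilon$, satisfies*
$$\text{(coverage)}\qquad P^{\otimes n}\big(\theta\in\widehat{\rm CI}\big)\ge1-\alpha,$$
$$\text{(length)}\qquad P^{\otimes n}\big(|\widehat{\rm CI}|\le C\rho(\epsilon,u_n)\big)\ge1-\alpha,$$
*for all $\epsilon\in[0,\eta]$, $\theta\in\mathbb R$ and $P\in\mathcal P(\epsilon,\theta)$.*

Together the theorems give $r_\alpha(\epsilon)\asymp\rho(\epsilon,u_n)$. The definition of $r_\alpha(\epsilon)$ allows a different interval for each $\epsilon$. Theorem 2 shows that this freedom gains only a constant factor.

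### 3.3 Examples

In this subsection $q=\epsilon+u_n$, and $q$ is assumed to be below a small constant. For log-concave densities, the formula reduces to a reciprocal hazard rate.

**Corollary 1.** *For every log-concave $f$ and every $\eta\in(0,1/2)$,*
$$r_\alpha(\epsilon)\asymp\frac{q}{f(F^{-1}(q))}+\frac{q}{f(F^{-1}(1-q))}.$$

For the Gaussian density this has order $1/\sqrt{\log(1/q)}$, which gives (2). The three families for which Luo and Gao obtain shrinking lengths are also log-concave. Outside this class, other behavior occurs.

**Corollary 2.**

1. *For every $\beta>0$ there is a symmetric, unimodal, infinitely differentiable density with $f(x)\asymp(1+x^2)^{-1}$ and $r_\alpha(\epsilon)\asymp q^{\beta/(1+\beta)}$.*
2. *If $f(x)\propto e^{-|x|}\big(1-0.1\cdot\mathbf 1\{|x|>1\}\big)$, then*
$$r_\alpha(\epsilon)\asymp\begin{cases}u_n+\epsilon,&\eta<0.1,\\ u_n^{1/3}+\epsilon^{1/2},&\eta=0.1,\\ 1,&\eta>0.1.\end{cases}$$
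3. *For the gamma density with shape $k$, $r_\alpha(\epsilon)\asymp q^{1/k}$ if $k<1$, and $r_\alpha(\epsilon)\asymp1$ if $k\ge1$.*

The densities in part 1 lie within constant factors of the Cauchy density, for which no ARCI can shrink. They satisfy the assumptions of the general bounds $\underline r(\epsilon)\le r_\alpha(\epsilon)\le2\overline r(\epsilon)$ of Luo and Gao (Corollaries 1 and 2 of the arXiv version). For fixed $\alpha$, Appendix A.4 shows that $\underline r(\epsilon)=O(q^{2\beta})$ and $\overline r(\epsilon)\ge1$. Both bounds therefore miss the true rate by a polynomial factor.

Part 2 shows that the rate need not be a function of $\epsilon+u_n$. This is why the two quantities enter (3) differently.

## 4 Robust Tests at Multiple Scales

### 4.1 Testing Two Locations

The two lemmas in this subsection hold for every density. The first comes from a pair of contaminated laws that cannot be told apart.

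**Lemma 1.** *If $u_n\le1$, $\epsilon\in[0,\eta]$ and $\Psi_{\epsilon,u_n}(r)\le\eta/800$, then $r_\alpha(\epsilon)\ge|r|$.*

For the converse we need tests that tolerate small errors in the two locations. Let $\ell\ge0$ be integrable, let $z:\mathbb R\to[0,1]$ be measurable, and put $S=\{z>0\}$. Define
$$\mathcal H_0(\epsilon)=\{(1-\epsilon)p+\epsilon Q:\ p\ge\ell\text{ on }S\},\qquad \mathcal H_1(\epsilon)=\{(1-\epsilon)p+\epsilon Q:\ p\le a(1-z)\ell\text{ on }S\},$$
where $p$ ranges over densities and $Q$ over all laws. Both classes increase with $\epsilon$.

**Lemma 2.** *Let $\epsilon\in[0,\eta]$, $u>0$ and $W=\int\varphi_{\epsilon,u}(z)\ell$. Consider $m$ i.i.d. observations.*

*(a) If $W\ge64$, there is a test of $\mathcal H_0(\eta)$ against $\mathcal H_1(2\epsilon)$ with both error probabilities at most $e^{-muW/32}$. The same bounds hold for laws within total variation distance $u$ of these classes.*

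*(b) There is a test, not depending on $\epsilon$ or $u$, whose error probabilities for $\mathcal H_0(\epsilon)$ against $\mathcal H_1(\epsilon)$ are at most $e^{-\eta^2muW/16}$ whenever $W\ge8/\eta$.*

### 4.2 Growth across Scales

The next lemma is the only place where Condition M is used.

**Lemma 3.** *Suppose that Condition M holds and $\eta$ is not exceptional. There are constants $r_0,\gamma,c_1,\kappa>0$, with $1/\kappa\ge4$ an integer, such that the following hold for $0<|r|\le r_0$, $\epsilon\ge0$ and $u>0$.*

*(i) $\Psi_{\epsilon,u}(r)\ge c_1\lambda^{-\gamma}\Psi_{\epsilon,u}(\lambda r)$ for all $\lambda\in(0,1]$.*

*(ii) There is a pair $(\ell_r,z_r)$, not depending on $\epsilon$ or $u$, such that $\int\varphi_{\epsilon,u}(z_r)\ell_r\ge c_1\Psi_{\epsilon,u}(r/2)$ and*
$$f(x+s)\ge\ell_r(x),\qquad f(x+r+s)\le a(1-z_r(x))\ell_r(x) \tag{6}$$
*whenever $z_r(x)>0$ and $|s|\le\kappa|r|$.*

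### 4.3 Construction of the Interval

We begin with a coarse interval, which exists for every density.

**Lemma 4.** *For each $s>0$ there are $c_s,C_s>0$ with the following property. From $m\ge C_s\log(1/\alpha)$ observations one can construct a closed interval $\widetilde I$ with $|\widetilde I|\le C_s$. Under any $P\in\mathcal P(\epsilon,\theta)$ with $\epsilon\le\eta$, with probability at least $1-\alpha/8$, it contains $\theta$ and, if $\epsilon\le c_s$, has length less than $d_*+s$.*

Split the sample into two parts, each of size at least $n/3$. Write $\rho(\epsilon)=\rho(\epsilon,u_n)$ and $s_k=2^{-k}r_0/10$ for $k\ge0$. Compute $\widetilde I$ from the first part, with $s=s_0$.

For $t\in\mathbb R$ and $0<|r|\le r_0$, apply Lemma 2 to the observations $X_i-t$, with $(\ell,z)=(\ell_r,z_r)$ and $u=u_n$. Let $T(t,r,\epsilon)$ be test (a), computed on the second part. Let $T^\circ(t,r)$ be test (b), computed on the first part. By (6), the null hypothesis of these tests includes every $\theta$ with $|\theta-t|\le\kappa|r|$. The alternative includes every $\theta$ with $|\theta-(t-r)|\le\kappa|r|$.

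Suppose $4\rho(\epsilon)\le|r|\le r_0$. Since $\Psi_{\epsilon,u_n}(\pm2\rho(\epsilon))>1$, Lemma 3 gives
$$W\ge c_1\Psi_{\epsilon,u_n}(r/2)\ge c_1^2\big(|r|/(4\rho(\epsilon))\big)^\gamma.$$
Put $c_2=\eta^2c_1^24^{-\gamma}/48$ and $\pi_i=\alpha^{c_2(2^iK)^\gamma}$. Fix a constant $K\ge4$ so large that $c_1^2(K/4)^\gamma\ge64/\eta$ and
$$\sum_{i\ge0}\pi_i\le\kappa\alpha/200\qquad\text{for all }\alpha\le1/4. \tag{7}$$
This is possible because, for large $K$, $\pi_i/\alpha\le4^{1-c_2(2^iK)^\gamma}$. Lemma 2 now yields, for every integer $i\ge0$,
$$2^iK\rho(\epsilon)\le|r|\le r_0\quad\Longrightarrow\quad\text{the error bounds of both tests at }\epsilon\text{ are at most }\pi_i. \tag{8}$$

Let $K'=14K/\kappa$. If $d_*>0$ or $K'\rho(0)>s_0$, set $\widehat{\rm CI}=\widetilde I$. Otherwise proceed in two steps.

*Step 1: a pilot estimator.* Let $\theta_{-1}$ be the midpoint of $\widetilde I$, or $0$ if $\widetilde I$ is empty. For $k=0,1,\dots$, as long as $s_k\ge K\rho(0)$, form the grid
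$$G_k=\kappa s_k\mathbb Z\cap[\theta_{k-1}-5s_k,\ \theta_{k-1}+5s_k].$$
Eliminate $t\in G_k$ if $T^\circ(t,t-t')$ rejects for some $t'\in G_k$ with $|t-t'|\ge s_k$. Let $\theta_k$ be the smallest surviving point, or $\theta_{k-1}$ if none survives. Let $\hat\theta$ be the last $\theta_k$.

*Step 2: inversion around the pilot.* Let $J$ be the largest $j$ with $K'\rho(0)\le s_j$. For $0\le j\le J$, put
$$\epsilon_j=\tfrac12\sup\{\epsilon\in[0,\eta]:K'\rho(\epsilon)\le s_j\}.$$
Monotonicity of $\rho$ gives $K'\rho(\epsilon_j)\le s_j$. For $0\le k\le J$, let
$$R_k=\{r\in\kappa s_k\mathbb Z:s_k\le|r|\le2s_k\}.$$
Retain the pair $(k,r)$, where $r\in R_k$, if $T(\hat\theta+r,r,\epsilon_j)$ accepts for every $j=k,\dots,J$. Define
$$\widehat C=\{t:|t-\hat\theta|\le s_J\}\cup\{t:|t-\hat\theta|\ge2s_0\}\cup\bigcup_{(k,r)\text{ retained}}\{t:|t-\hat\theta-r|\le\kappa s_k\}.$$
Finally, let $\widehat{\rm CI}$ be the convex hull of $\widehat C\cap\widetilde I$.

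Each candidate location is tested only at the scale of its distance from $\hat\theta$. Both the coverage and the length then reduce to the single sum (7).

## 5 Some Extensions

### 5.1 The Limiting Length for an Arbitrary Density

With no assumption on $f$, the limit of the optimal length can be found exactly.

**Theorem 3.** *For every density $f$ and fixed $\alpha$, $r_\alpha(\epsilon)\to d_*$ as $n\to\infty$ and $\epsilon\to0$. In particular, the optimal length tends to zero if and only if, for each $r\ne0$, the set $\{x:f(x+r)<(1-\eta)f(x)\}$ has positive Lebesgue measure.*

For the standard Laplace density, for example, the limit is $2\log(1/(1-\eta))$.

### 5.2 Beyond Condition M

If a logarithmic factor in the sample size is allowed, the formula extends to arbitrary turning points, to exceptional $\eta$, and to many oscillating densities.

**Theorem 4.** *Let $u_n\le1$, and suppose that either*

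*(i) $f$ is monotone on each of $M$ intervals that partition $\mathbb R$, or*

*(ii) $\mathsf{TV}(P_0,P_r)\le H|r|^\beta$ for all $r$, for some $H,\beta>0$.*

*Then, for every $\eta\in(0,1/2)$ and $\epsilon\in[0,\eta]$,*
$$\rho\Big(\frac{\eta\epsilon}{800},\frac{\eta u_n}{800}\Big)\le r_\alpha(\epsilon)\le4\rho\Big(64\epsilon,\frac{C\log(n/\alpha)}n\Big).$$
*One ARCI attains the upper bound for all $\epsilon$. In case (i), $C$ depends only on $M$.*

The logarithm cannot be removed, even for a fixed bounded unimodal density. In particular, the exclusion of exceptional $\eta$ in Theorem 2 is necessary.

**Proposition 1.** *Let*
$$f(x)\propto\frac{1+x}{1-\eta}\,\mathbf 1\{-1\le x<0\}+\frac1{1+x^2}\,\mathbf 1\{x\ge0\}.$$
*For fixed $\alpha$ and $n\to\infty$, with constants also depending on $\alpha$,*
$$\rho(0,u_n)\asymp n^{-1/6},\qquad r_\alpha(0)\asymp\Big(\frac{\log n}n\Big)^{1/6}.$$

## References

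Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete* 65.

Cai, T. T. and Low, M. G. (2004). An adaptation theory for nonparametric confidence intervals. *Ann. Statist.* 32.

Cho, M., Luo, Y. and Gao, C. (2025). Robust confidence intervals for a binomial proportion: local optimality and adaptivity. arXiv:2509.05568.

Compton, S. and Valiant, G. (2025). Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.

Diakonikolas, I., Gao, C., Kane, D. M. and Luo, Y. (2026). Adaptive robust confidence sets in high dimensions. arXiv:2610.15723.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* 19.

Huber, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* 35.

Huber, P. J. (1965). A robust version of the probability ratio test. *Ann. Math. Statist.* 36.

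Ibragimov, I. A. and Has'minskii, R. Z. (1981). *Statistical Estimation: Asymptotic Theory.* Springer.

Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.* 1.

Luo, Y. and Gao, C. (2026). Adaptive robust confidence intervals. *Ann. Statist.* 54(3). arXiv:2410.22647.

Ma, T., Verchand, K. A., Gao, C. and Samworth, R. J. (2026). Adaptive confidence intervals with missing data. arXiv:2609.28336.

Robins, J. and van der Vaart, A. (2006). Adaptive nonparametric confidence sets. *Ann. Statist.* 34.

Vallinayagam, S., Pensia, A. and Jog, V. (2026). On the sample complexity of robust binary hypothesis testing. arXiv:2605.24741.

Wang, Q., Chai, S. and Gao, C. (2026). Adaptive confidence intervals in Efron's Gaussian two-groups model. arXiv:2604.26992.

Xie, D., Gao, C. and Lafferty, J. (2025). Confidence intervals for linear models with arbitrary noise contamination. arXiv:2511.07605.

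## A Proofs in Section 3

These proofs use Lemmas 1–4, which are proved independently in Appendix B.

### A.1 Proof of Theorem 1

Write $\Psi=\Psi_{\epsilon,u_n}$ and $\rho=\rho(\epsilon,u_n)$. Since $\epsilon+u_n\le3/4$, we have $\rho\le C$. If $d_*>0$, the result follows from (5). Suppose $d_*=0$, and choose $r$ with $|r|\ge\rho/2$ and $\Psi(r)\le1$.

If $|r|\le r_0$, Lemma 3(i) gives $\Psi(\lambda r)\le\lambda^\gamma/c_1\le\eta/800$ for a constant $\lambda>0$. By Lemma 1, $r_\alpha(\epsilon)\ge\lambda\rho/2$.

If $|r|>r_0$, then (4) gives $\epsilon+u_n\ge\inf_{|t|\ge r_0}D(t)^2>0$. By (4) and the continuity of $D$ at zero, $\Psi(r')\le\eta/800$ for a constant $r'>0$. Lemma 1 gives $r_\alpha(\epsilon)\ge r'\ge c\rho$. ∎

### A.2 Proof of Theorem 2

If $d_*>0$, then $\rho(\epsilon)\ge d_*/2$. If $K'\rho(0)>s_0$, then $\rho(\epsilon)>s_0/K'$. In both cases Lemma 4 proves the theorem, so assume that neither holds.

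*Coverage.* Condition on the first part of the sample. Either $\theta$ belongs to one of the first two sets in $\widehat C$, or $s_k\le|\theta-\hat\theta|\le2s_k$ for some $k\le J$. In the latter case, choose $r\in R_k$ with $|\theta-\hat\theta-r|\le\kappa s_k$. Each test $T(\hat\theta+r,r,\epsilon_j)$ with $j\ge k$ is then under its null hypothesis, and
$$|r|\ge2^{j-k}s_j\ge2^{j-k}K\rho(\epsilon_j). \tag{9}$$
By (8), the pair $(k,r)$ is retained except with probability $\sum_i\pi_i$. The probability of missing $\theta$ is therefore at most $\alpha/8+\alpha/200<\alpha$.

*Reduction to small $\rho(\epsilon)$.* Choose a constant $c_*\in(0,s_0/K']$ with $D(c_*)\le c_{s_0}$. If $\rho(\epsilon)\ge c_*$, then $|\widehat{\rm CI}|\le|\widetilde I|\le C\rho(\epsilon)$. So assume $\rho(\epsilon)<c_*$. Then $\Psi_{\epsilon,u_n}(c_*)>1$, and (4) gives $\epsilon\le c_{s_0}$.

*Accuracy of the pilot.* Let $k_*$ be the largest $k$ with $s_k\ge K\rho(\epsilon)$. For $k\le k_*$, let $t_k$ be a point of $\kappa s_k\mathbb Z$ nearest to $\theta$. Let $E$ be the event that both of the following hold:

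- $\theta\in\widetilde I$ and $|\widetilde I|\le s_0$.
- For every $k\le k_*$ and every $t\in\kappa s_k\mathbb Z$ with $s_k\le|t-t_k|\le10s_k$, the test $T^\circ(t_k,t_k-t)$ accepts and the test $T^\circ(t,t-t_k)$ rejects.

Stage $k$ involves a deterministic list of at most $40/\kappa$ tests. By (8), each errs with probability at most $\pi_{k_*-k}$. Lemma 4 and (7) give $\mathbb P(E^c)\le\alpha/8+\alpha/5<\alpha/2$.

On $E$, suppose that $k\le k_*$ and $|\theta_{k-1}-\theta|\le4s_k$, as is true for $k=0$. Then $t_k$ lies in $G_k$, survives, and eliminates every point at distance at least $s_k$ from it. Thus $|\theta_k-\theta|\le2s_k=4s_{k+1}$, and the induction continues through $k_*$. Each later stage $k$ moves the estimate by at most $5s_k$. Hence, on $E$,
$$|\hat\theta-\theta|\le7s_{k_*}\le14K\rho(\epsilon)=\kappa K'\rho(\epsilon).$$

*Length.* Let $j$ be the largest index with $K'\rho(\epsilon)\le s_j$. Then $0\le j\le J$ and $\epsilon\le2\epsilon_j$. Condition on a first part of the sample for which $E$ holds. We have $|\hat\theta-\theta|\le\kappa s_j$, so $\widetilde I$ does not meet $\{t:|t-\hat\theta|\ge2s_0\}$.

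For $k\le j$ and $r\in R_k$, the test $T(\hat\theta+r,r,\epsilon_j)$ is under its alternative. By (8) and (9), it accepts with probability at most $\pi_{j-k}$. Each $R_k$ has at most $4/\kappa$ elements. Thus, except with probability $\alpha/50$, no pair with $k\le j$ is retained.

In that case all of $\widehat C\cap\widetilde I$ lies within $2s_j$ of $\hat\theta$. Therefore $|\widehat{\rm CI}|\le4s_j\le8K'\rho(\epsilon)$ with probability at least $1-\alpha$. ∎

### A.3 Proof of Corollary 1

A log-concave density is bounded and unimodal, and it can jump only to or from zero. Theorems 1 and 2 therefore apply for every $\eta$. By reflection, it suffices to evaluate the supremum defining $\rho$ over $r>0$. Assume $q\le1/16$.

Let $x_p=F^{-1}(1-p)$ and $I(p)=f(x_p)$. The function $I$ is positive on $(0,1)$. It is concave, since its derivative $-(\log f)'(x_p)$ is nonincreasing in $p$. Consequently,
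$$I(aq)\ge aI(q),\qquad I(p)\le2I(p')\quad\text{for }p\le p'\le1/2.$$
Also $x_p-x_{p'}=\int_p^{p'}dt/I(t)$.

First take $r=x_{aq}-x_q$, so that $r\ge\eta q/(2I(q))$. Then $f(x_q+r)\ge af(x_q)$. By log-concavity, no $x\le x_q$ is active at $r$. Hence $D(r)\le q$, and (4) gives $\Psi_{\epsilon,u_n}(r)\le1$.

Next take any $r\ge12q/I(q)$, so that $r\ge x_{2q}-x_{8q}$. Then
$$\int_{x_{8q}}^\infty Z_rf\ge8q-2q/a\ge4q.$$
The Cauchy–Schwarz inequality gives $\int Z_r^2f\ge2q$, so $\Psi_{\epsilon,u_n}(r)\ge2$ by (4). The supremum over $r>0$ thus lies between $\eta q/(2I(q))$ and $12q/I(q)$. ∎

### A.4 Proof of Corollary 2

Each density satisfies Condition M with no exceptional $\eta$. If $d_*>0$, the rate is constant. If $d_*=0$ and $q$ is small, then (4) shows that only small $|r|$ matter in the definition of $\rho$.

*Part 1.* Let $\sigma$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put
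$$w_k=4^{-\beta k},\qquad V(x)=\sum_{k\ge1}\sigma\Big(\frac{x-2^k}{w_k}\Big),\qquad f(x)\propto4^{-V(|x|)}.$$
On the positive axis, $f$ falls by a factor $4$ across each step $[2^k,2^k+w_k]$ and is constant between steps. Thus $f(x)\asymp(1+x^2)^{-1}$. Since $w_k\to0$, we have $d_*=0$.

Let $r>0$ be small. A point $x$ is active only if $[x,x+r]$ meets a step with $w_k\le Cr$, because $|V'|\le\|\sigma'\|_\infty/w_k$ on step $k$. Therefore
$$D(r)\lesssim\sum_{k:\,w_k\le Cr}(r+w_k)4^{-k}\lesssim r^{1+1/\beta}.$$
Conversely, take the first $k$ with $w_k\le r/2$. On $[2^k-r/2,2^k]$ we have $Z_r=1-1/(4a)\ge1/2$ and $f\asymp r^{1/\beta}$. By (4) and symmetry, $\Psi_{\epsilon,u_n}(r)\asymp|r|^{1+1/\beta}/q$, which gives the rate.

We now verify the comparison made after the corollary. The quantity $\overline r(\epsilon)$ of Luo and Gao is an infimum over shifts $r\ge0$ for which $1-F(t-r)\ge(6/a)(1-F(t))$ at some $t$. Here $f(x-r)\le4f(x)$ for $0\le r\le1$, so $\overline r(\epsilon)\ge1$.

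Their $\underline r(\epsilon)$ is a supremum over shifts that satisfy, in particular, $af(x)\le f(x+r)$ for all $x\le F^{-1}(1-\underline q)$. Here $\underline q$ has order $q$ for fixed $\alpha$, so this range contains a point $x=2^k$ of order $1/q$. The inequality fails there for all $r\ge w_k$. Hence $\underline r(\epsilon)\le w_k=O(q^{2\beta})$.

*Part 2.* For small $r>0$, almost everywhere,
$$Z_r=(1-0.9e^{-r}/a)_+\mathbf 1_{(1-r,1)}.$$
If $\eta>0.1$, this vanishes for small $r$, so $d_*>0$. If $\eta\le0.1$, points just below $1$ are active at every $r>0$, so $d_*=0$ by symmetry. For $\eta<0.1$ we get $\Psi_{\epsilon,u_n}(r)\asymp r/q$. For $\eta=0.1$ we get $\Psi_{\epsilon,u_n}(r)\asymp r^3/(u_n+\epsilon r)$. The stated rates follow.

*Part 3.* If $k\ge1$, then $f(x+r)\ge e^{-r}f(x)$ for $r>0$, so $d_*>0$. If $k<1$, points just above $0$ are active at every $r\ne0$, so $d_*=0$. Use the decomposition (10) below with $B=\{0\}$. The term $\Psi^U$ vanishes for small $|r|$, since $\log f$ is Lipschitz on $[\delta,\infty)$ for each $\delta>0$. By Step 3 of Appendix B.3, the pole contributes a term of order $|r|^k/q$, for either sign of $r$. ∎

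## B Proofs in Section 4

### B.1 Proof of Lemma 1

Write $u=u_n$, $\Psi=\Psi_{\epsilon,u}(r)$, $g=af$ and $h=f(\cdot+r)$. Split the function $(g-h)_+=gZ_r$ into
$$e_1=gZ_r\mathbf 1\{\epsilon Z_r>u\},\qquad e_2=gZ_r\mathbf 1\{\epsilon Z_r\le u\}.$$
The definition of $\Psi$ gives
$$\int e_1\le2\epsilon\Psi\le\eta\epsilon,\qquad \Big(\int e_2\Big)^2\le\int_{\{g>0\}}\frac{e_2^2}g\le2u\Psi.$$

Since $\int(h-g)_+\ge\eta$, the number $\lambda=\int e_1/\int(h-g)_+$ is at most $\epsilon$. The function
$$p'=h+e_1-\lambda(h-g)_+$$
is therefore the density of a law $P'\in\mathcal P(\epsilon,-r)$, and $(g-p')_+=e_2$.

We have $\int(p'-g)_+=\eta+\int e_2$. Put $\mu=\int e_2/(\eta+\int e_2)$ and
$$p=p'+e_2-\mu(p'-g)_+.$$
Then $p$ is a density with $p\ge g$, so it defines a law $P\in\mathcal P(\eta,0)$. Moreover,
$$\int(\sqrt p-\sqrt{p'})^2\le\int\frac{(p-p')^2}{\max(p,p')}\le2u\Psi+\mu^2\int(p'-g)_+\le\frac{4u\Psi}\eta\le\frac u{200}.$$
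Thus $\int\sqrt{pp'}\ge1-u/400\ge e^{-u/200}$. By the standard bound on total variation in terms of Hellinger affinity,
$$\mathsf{TV}(P^{\otimes n},P'^{\otimes n})\le\Big(1-\Big(\int\sqrt{pp'}\Big)^{2n}\Big)^{1/2}\le\sqrt{1-\alpha^{1/100}}<1-3\alpha.$$
The last inequality is equivalent to $\alpha^{1/100}>6\alpha-9\alpha^2$. For $\alpha\le1/64$ it follows from $\sqrt\alpha\ge8\alpha$. For $1/64\le\alpha\le1/4$ it follows from $64^{-1/100}>15/16$.

Under $P'$, every ARCI therefore contains both $-r$ and $0$ with probability at least $1-2\alpha-\sqrt{1-\alpha^{1/100}}>\alpha$. ∎

### B.2 Proof of Lemma 2

For a function $w:\mathbb R\to[0,1/2]$ and numbers $A$ and $\Delta\ge0$, consider the test that rejects when
$$-\frac1m\sum_{i=1}^m\log(1-w(X_i))\le A-\Delta.$$
Apply Markov's inequality to $\prod_i(1-w(X_i))$ and to its reciprocal. If $\mathbb Ew\ge A$, the test rejects with probability at most $e^{-m\Delta}$. If $\mathbb E[w/(1-w)]\le A-2\Delta$, it accepts with probability at most $e^{-m\Delta}$.

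*(a)* Take
$$w=\frac{uz}{2(u+\epsilon z)},\qquad A=a\int w\ell-u,\qquad\Delta=\frac{uW}{32}.$$
Every law within distance $u$ of $\mathcal H_0(\eta)$ has $\mathbb Ew\ge A$. Since $w\le z/2$,
$$w-\frac{(1-z)w}{1-w}=\frac{w(z-w)}{1-w}\ge\frac{wz}2=\frac u4\varphi_{\epsilon,u}(z).$$
Also $w/(1-w)\le1$ and $\epsilon w/(1-w)\le u$. Every law within distance $u$ of $\mathcal H_1(2\epsilon)$ therefore has
$$\mathbb E\frac w{1-w}\le a\int w\ell-\frac{auW}4+3u\le A-\frac{uW}8+4u\le A-2\Delta,$$
where the last step uses $W\ge64$.

*(b)* Let $\mu=\int_S\ell$, and take
$$w=\frac\eta4\mathbf 1_S,\qquad A=\frac\eta4\Big(1-\frac\eta8\Big)\mu,\qquad\Delta=\frac{\eta^2\mu}{16}.$$
Since $\mu\ge(\epsilon+u)W$ and $W\ge8/\eta$, we have $\epsilon\le\eta\mu/8$ and $\Delta\ge\eta^2uW/16$. Under $\mathcal H_0(\epsilon)$, $\mathbb Ew\ge(\eta/4)(\mu-\epsilon)\ge A$. Under $\mathcal H_1(\epsilon)$,
$$\mathbb E\frac w{1-w}\le\frac\eta4\cdot\frac{a\mu+\epsilon}{1-\eta/4}\le\frac\eta4\Big(1-\frac{5\eta}8\Big)\mu=A-2\Delta.\qquad∎$$

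### B.3 Proof of Lemma 3

The hypotheses are invariant under reflection, so take $r>0$. We drop the subscripts $\epsilon,u$. No constant below depends on them.

*Step 1: separating the turning points.* Choose $\delta>0$ small and $\Lambda\ge2$ large so that the intervals $[b-3\delta,b+3\delta]$, $b\in B$, are disjoint, and no $x$ with $\Lambda r\le|x-b|\le2\delta$ is active at $r$.

To see that this is possible, note that a side on which $f$ vanishes has no active points. On any other side,
$$\frac{f(x+r)}{f(x)}=(1+o(1))\Big(1+\frac r{x-b}\Big)^p$$
uniformly as $\delta\to0$. This exceeds $a$ when $\Lambda$ is large and $\delta$ is small.

Let $U=\{x:\operatorname{dist}(x,B)>\delta\}$ and $U'=\{x:\operatorname{dist}(x,B)>2\delta\}$. For $r\le\delta/\Lambda$,
$$\Psi(r)=\Psi^U(r)+\sum_{b\in B}\Psi^b(r), \tag{10}$$
where the terms are the integrals of $\varphi(Z_r)f$ over $U$ and over $\{|x-b|<\Lambda r\}$. Replacing $U$ by $U'$ does not change $\Psi^U(r)$.

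*Step 2: the monotone pieces.* Let $\psi(z)=z/(u+\epsilon z)$, an increasing function. Put
$$G(y,y')=\frac{(ay-y')_+}a\,\psi\Big(\Big(1-\frac{y'}{ay}\Big)_+\Big),\qquad G(0,y')=0.$$
Then $\varphi(Z_r(x))f(x)=G(f(x),f(x+r))$. For every monotone triple of nonnegative numbers,
$$G(y_0,y_2)\ge G(y_0,y_1)+G(y_1,y_2). \tag{11}$$
Indeed, for a nondecreasing triple all terms vanish. For a nonincreasing triple,
$$(ay_0-y_2)_+\ge(ay_0-y_1)_++(ay_1-y_2)_+,$$
and the factor $\psi$ is largest for the pair $(y_0,y_2)$.

If $x\in U$ and $r+r'\le\delta/\Lambda$, then $f$ is monotone on $[x,x+r+r']$. Apply (11) to $f(x)$, $f(x+r)$, $f(x+r+r')$ and integrate over $U$. Since $U+r\supset U'$, we obtain
$$\Psi^U(r+r')\ge\Psi^U(r)+\Psi^U(r').$$
It follows that, for $0<\lambda\le1$,
$$\Psi^U(r)\ge\lfloor1/\lambda\rfloor\Psi^U(\lambda r)\ge\frac{\Psi^U(\lambda r)}{2\lambda}. \tag{12}$$

For $x$ with $x+r/4\in U'$, define
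$$\ell_r(x)=f(x+r/4),\qquad z_r(x)=Z_{r/2}(x+r/4).$$
If $z_r(x)>0$, then $f$ is nonincreasing on $[x-r/4,x+5r/4]$, and $a(1-z_r(x))\ell_r(x)=f(x+3r/4)$. So (6) holds for $|s|\le r/4$. These points contribute exactly $\Psi^U(r/2)$ to $\int\varphi(z_r)\ell_r$.

*Step 3: a turning point.* Fix $b\in B$ and translate so that $b=0$. We claim that either $\Psi^b(r)=0$ for all small $r$, or there is $p>-1$ with the following two properties.

- (P1) $\Psi^b(r)\lesssim r^{1+p}/(\epsilon+u)$.
- (P2) For some $y\notin\{0,-1\}$, the functions $r^{-p}f(r\,\cdot)$ converge, uniformly near $y$ and near $y+1$, to a finite continuous limit $f_*$ with $af_*(y)>f_*(y+1)$.

Suppose first that some side has a negative exponent, and let $p$ be the smallest exponent at $b$. Then $P_0([-\Lambda r,\Lambda r])\lesssim r^{1+p}$, which gives (P1) because $\varphi\le1/(\epsilon+u)$. On the two half-lines, $f_*(y)=c_\pm|y|^p$ with $c_\pm\ge0$ not both zero. Any $y$ close enough to $0$, on a side with positive coefficient, gives (P2).

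Now suppose that no exponent is negative. Immediately to the right of $0$, the density vanishes, is nondecreasing, or has a finite positive limit. In each case no $x\in(0,\Lambda r)$ is active for small $r$. Thus
$$\Psi^b(r)\le P_0([-\Lambda r,0])/(\epsilon+u).$$
This is zero if $f$ vanishes on the left. Otherwise (P1) holds with $p$ the left exponent, and there are three cases.

- If $p>0$, then (P2) holds with $y$ slightly less than $-1$.
- If $p=0$ and $af(0-)>f(0+)$, then (P2) holds with $y=-1/2$.
- If $p=0$ and $af(0-)<f(0+)$, both one-sided limits exceed $af(0-)$. Hence $\Psi^b(r)=0$ for small $r$.

Equality $af(0-)=f(0+)$ with $p=0$ is excluded because $\eta$ is not exceptional. This proves the claim.

Under (P2), there are $\kappa_b,c_b>0$ and $z_b\in(0,1)$ such that, for small $r$,
$$f(x)\ge c_br^p\quad\text{and}\quad f(x+r)\le a(1-z_b)c_br^p\qquad\text{if }|x-ry|\le2\kappa_br.$$
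At these points $Z_r\ge z_b$, so by Step 1 they lie in $\{|x|<\Lambda r\}$. Together with (P1), this gives
$$\Psi^b(r)\asymp r^{1+p}/(\epsilon+u). \tag{13}$$
Define $\ell_r=c_br^p$ and $z_r=z_b$ on $\{|x-ry|\le\kappa_br\}$. Then (6) holds for $|s|\le\kappa_br$. By (13), this interval contributes at least $c\,\Psi^b(r/2)$ to $\int\varphi(z_r)\ell_r$.

*Step 4: assembly.* For small $r$, the sets used in Steps 2 and 3 are disjoint. Set $\ell_r=z_r=0$ elsewhere. Choose $\kappa\le\min(1/4,\min_b\kappa_b)$ with $1/\kappa$ an integer. Part (ii) follows from (10). Part (i) follows from (10), (12) and (13), with $\gamma$ the minimum of $1$ and the numbers $1+p$. ∎

### B.4 Proof of Lemma 4

Choose $L$ with $aP_0([-L,L])>1/2$. By Hoeffding's inequality, the sample median $\tilde\theta$ satisfies
$$\mathbb P(|\tilde\theta-\theta|>L)\le e^{-cm}\qquad\text{under every }P\in\mathcal P(\eta,\theta). \tag{14}$$

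Let $d=\inf\{D(r):\operatorname{dist}(r,N)\ge s/4\}$, which is positive. Choose $\tau\in(0,s/8]$ with $\mathsf{TV}(P_0,P_t)\le d/16$ for $|t|\le\tau$. Put
$$R=\{r\in\tau\mathbb Z:|r|\le2L+2\tau,\ \operatorname{dist}(r,N)\ge s/4\},\qquad S_r=\{Z_r>0\}.$$
For $r\in R$, we have $aP_0(S_r)-P_{-r}(S_r)=aD(r)\ge d/2$.

Keep a point $t\in\tau\mathbb Z$ if $|t-\tilde\theta|\le L+\tau$ and, for every $r\in R$, the fraction of observations in $t+S_r$ is at least $aP_0(S_r)-d/4$. Let $\widetilde I$ be the convex hull of the intervals $[t-\tau,t+\tau]$ around the kept points. Its length is at most $2L+4\tau$.

Let $t_*$ be a grid point nearest to $\theta$. For $r\in R$,
$$P(t_*+S_r)\ge aP_0(S_r)-d/16.$$
If $\epsilon\le c_s:=d/16$, then also
$$P(t_*+r+S_r)\le P_{-r}(S_r)+d/8\le aP_0(S_r)-3d/8.$$
Apply Hoeffding's inequality to these finitely many sets, and use (14). When $m\ge C_s\log(1/\alpha)$, the following hold with probability at least $1-\alpha/8$. The point $t_*$ is kept, so $\theta\in\widetilde I$. If $\epsilon\le c_s$, every kept $t$ has $\operatorname{dist}(t-t_*,N)<s/4$, so $|\widetilde I|\le d_*+s/2+2\tau<d_*+s$. ∎

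## C Proofs in Section 5

### C.1 Proof of Theorem 3

The lower bound is (5). For every $s>0$, Lemma 4 gives $r_\alpha(\epsilon)\le d_*+s$ when $n$ is large and $\epsilon$ is small. Finally, $d_*=0$ exactly when $D(r)>0$ for all $r\ne0$. ∎

### C.2 Proof of Theorem 4

The lower bound follows from Lemma 1 and the identity $\Psi_{c\epsilon,cu}=\Psi_{\epsilon,u}/c$.

For the upper bound, let $v=C_0\log(n/\alpha)/n$ with $C_0$ large. If $v\ge1$, then $\rho(\cdot,v)=\infty$ and the interval $\mathbb R$ suffices. Assume $v<1$, and split the sample as in Section 4.3.

*Candidates.* We construct a deterministic $h>0$ and, from the first part of the sample, a set $\mathcal T$ of at most $n^{C_1}$ points. They will have two properties:

- $\mathsf{TV}(P_0,P_t)\le v$ for $|t|\le h$.
- Under every $P\in\mathcal P(\eta,\theta)$, with probability at least $1-\alpha/2$, some $t_*\in\mathcal T$ satisfies $|t_*-\theta|\le h$.

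In case (i), choose $h$ so that $\max_xP_0([x,x+h])=v/M$, and let $x_0$ attain the maximum. Let $f_i$ be the restriction of $f$ to one monotone piece, extended by zero. Then $\frac12\|f_i-f_i(\cdot-t)\|_1$ is at most the mass of $f_i$ in the interval of length $|t|$ at the higher end of that piece. Summing over the pieces gives the first property.

Let $\mathcal T$ consist of the points $X_i-x_0$. Each lies within $h$ of $\theta$ with probability at least $av/M$. The second property fails with probability at most $e^{-nv/(6M)}$, which is at most $\alpha/2$ when $C_0\ge6M$.

In case (ii), take $h=(Hn)^{-1/\beta}$. Let $\mathcal T$ consist of the points of $h\mathbb Z$ within $L+h$ of the median of the first part. The second property follows from (14), since $n>C_0\log(n/\alpha)$.

*The interval.* For $t,t'\in\mathcal T$ and $\epsilon'\in\{0,\eta/n,2\eta/n,\dots,\eta\}$ with $\Psi_{\epsilon',v}(t-t')\ge64$, run the test of Lemma 2(a) on the second part, shifted by $t$. Use $(\ell,z)=(f,Z_{t-t'})$ and the parameters $(\epsilon',v)$. Discard $t$ if any of its tests rejects. Let $\widehat{\rm CI}$ be the convex hull of the intervals $[t-h,t+h]$ around the remaining points.

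Let $P\in\mathcal P(\epsilon,\theta)$, and condition on a first part for which $t_*$ exists. Then $P$ is within distance $v$ of $\mathcal P(\epsilon,t_*)$. Hence each test with $t=t_*$ rejects with probability at most $e^{-2nv/3}$.

Put $\rho'=\rho(64\epsilon,128v)$, and let $\epsilon'$ be the smallest grid value with $\epsilon'\ge\epsilon$. Since $\epsilon'\le\epsilon+v$, every $t$ with $|t-t_*|>\rho'$ satisfies
$$\Psi_{\epsilon',v}(t-t_*)\ge\Psi_{\epsilon,2v}(t-t_*)>64.$$
The test indexed by $(t,t_*,\epsilon')$ is therefore run, and it accepts with probability at most $e^{-2nv/3}$.

The total probability of these errors is at most $(n+2)n^{C_1}e^{-2nv/3}$, which is at most $\alpha/2$ for large $C_0$. If none occurs, then $\theta\in\widehat{\rm CI}$ and $|\widehat{\rm CI}|\le2\rho'+2h$. Finally, (4) and $\mathsf{TV}(P_0,P_h)\le v$ give $h\le\rho'$. ∎

### C.3 Proof of Proposition 1

Let $c_0\in(0,1)$ be the normalizing factor of $f$.

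*The value of $\rho$.* For every $r>0$, points just below $0$ are active. For every $r<0$, points just above $-1$ are active. Hence $d_*=0$, and by (4) only small $|r|$ matter.

For small $r<0$, we have $Z_r=1$ on $(-1,-1+|r|)$, so $\int Z_r^2f\ge cr^2$.

For small $r>0$, no $x\ge0$ is active, because $|(\log f)'|\le1$ there. No $x<-r$ is active, by monotonicity. For $-r\le x<0$,
$$Z_r(x)=\Big(1-\frac1{(1+x)(1+(x+r)^2)}\Big)_+.$$
This is at most $r^2$, vanishes for $|x|\ge r^2$, and is at least $r^2/3$ for $|x|\le r^2/4$. Thus $\int Z_r^2f\asymp r^6$.

It follows that $\rho(0,u)\asymp u^{1/6}$ as $u\to0$. Theorem 4(i) now gives the upper bound on $r_\alpha(0)$.

*The lower bound.* We use the standard second-moment method for mixtures. Put
$$R=\Big(\frac{\log n}{2560\,n}\Big)^{1/6},\qquad k=\Big\lfloor\frac1{8R}\Big\rfloor,\qquad\theta_j=R+8R^2j\in[R,2R]\quad(0\le j<k),$$
and
$$h_j=4c_0R^2\big(\mathbf 1_{[\theta_j-4R^2,\,\theta_j)}-\mathbf 1_{[\theta_j,\,\theta_j+4R^2)}\big).$$
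For large $n$, we have $f+h_j\ge af(\cdot-\theta_j)$, as the following three cases show.

- For $x<0$, $h_j(x)=0$ and $f(x)\ge f(x-\theta_j)$.
- For $0\le x<\theta_j$, $af(x-\theta_j)-f(x)\le c_0\big(x^2-(\theta_j-x)\big)\le h_j(x)$.
- For $x\ge\theta_j$, $f(x)-af(x-\theta_j)\ge(1-ae^{2R})f(x)\ge\eta f(x)/2\ge-h_j(x)$.

Since $\int h_j=0$, the function $f+h_j$ is the density of a law $P^{(j)}\in\mathcal P(\eta,\theta_j)$.

The functions $h_j$ have disjoint supports, on which $f\ge c_0/2$. In particular $\int h_j^2/f\le256R^6$. The mixture $\overline P=k^{-1}\sum_j(P^{(j)})^{\otimes n}$ therefore satisfies
$$\chi^2(\overline P,P_0^{\otimes n})=\frac1{k^2}\sum_j\Big[\Big(1+\int\frac{h_j^2}f\Big)^n-1\Big]\le\frac{e^{256nR^6}}k=\frac{n^{1/10}}k\to0.$$

Every ARCI meets $[R,2R]$ with $\overline P$-probability at least $1-\alpha$. Under $P_0^{\otimes n}$, it thus meets $[R,2R]$ and contains $0$ with probability at least $1-2\alpha-o(1)$, uniformly over ARCIs. This exceeds $\alpha$ for large $n$, so $r_\alpha(0)\ge R$. ∎
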